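\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsthm,amsmath,enumerate,algorithm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\trans}{^\top}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\expval}{E}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Lower Bounds for Recovering Planted Partitions\\ from Spectral and Degree Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
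In the planted partition model, $n$ vertices are split into hidden clusters of size $s$, with edge probability $p$ inside clusters and $q$ between them. Cole, Friedland and Reyzin recover clusters of size $c\sqrt n$, for a large constant $c$, in \emph{every} graph that satisfies certain spectral and degree conditions typical of this model. We determine how far this worst-case guarantee can be improved, for constants $0<q<p\le1$. A standard semidefinite program achieves any $c>8/(p-q)$ if the tolerance in the degree conditions is small enough. We show that at $c=7.9/(p-q)$ the conditions no longer determine the partition. Even when they do determine it, recovery takes time $n^{\Omega(\log n/\log\log n)}$, assuming the randomized Exponential Time Hypothesis. For clusters of size at least $n^\alpha$, with $0<\alpha<1/2$ fixed, recovery is NP-hard under randomized reductions, and under the same hypothesis it takes time $\exp(\tilde\Omega(n^{1-2\alpha}))$. We match this with an $\exp(\tilde O(n^{1-2\alpha}))$ time algorithm that outputs a list containing the partition. Our lower bounds concern worst-case graphs satisfying the conditions, rather than the random model itself.
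\end{abstract}

\section{Introduction and previous work}\label{intro}

In the \emph{planted clique} problem, a clique of size $s$ is hidden in a random graph on $n$ vertices. Alon, Krivelevich and Sudakov~\cite{AKS} showed how to find it in polynomial time when $s\ge c\sqrt n$, for any fixed $c>0$. Polynomially below $\sqrt n$ there are lower bounds for the Metropolis process~\cite{Jerrum} and for the sum-of-squares hierarchy~\cite{BHKKMP}.

In the \emph{planted partition} problem, all vertices are divided into $k=n/s$ hidden clusters of size $s$. Each pair is joined independently, with probability $p$ if it lies in a cluster and with probability $q<p$ otherwise. Clusters of size a large constant times $\sqrt n$ can be recovered by convex programming~\cite{Ames,ChenXu}, and also by the spectral algorithm of Cole, Friedland and Reyzin~\cite{CFR}.

The analysis in~\cite{CFR}, which its authors call ``preprocessing the randomness,'' proves more than a statement about random graphs. It singles out two families of events. The \emph{spectral events} say that on each of the $2^k$ unions of clusters, the adjacency matrix is within $8\sqrt N$ of its ideal value in spectral norm, where $N$ is the size of the union. The \emph{degree events} say that every vertex has at least $(p-\epsilon)s$ neighbors in its own cluster and at most $(q+\epsilon)s$ in any other. Call a partition \emph{admissible} for a graph if all these events hold. For a suitable constant $\epsilon$, the algorithm of~\cite{CFR} recovers an admissible partition from any graph that has one, provided that
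\[s\ge\max\left\{\frac{88}{p-q},\frac{72}{(p-q)^2}\right\}\sqrt n .\]

Because this is a worst-case guarantee, one can hope to prove it optimal against all efficient algorithms, using only worst-case assumptions. We use the randomized Exponential Time Hypothesis (rETH): for some $\delta>0$, no bounded-error randomized algorithm decides 3SAT on $\nu$ variables in time $O(2^{\delta\nu})$. Our main result places the best possible constant between $7.9$ and $8$, and determines the complexity for smaller clusters up to logarithmic factors in the exponent.

\begin{thm}\label{introthm}
Fix rational constants $0<q<p\le1$ and $0<\epsilon<(p-q)/2$. Consider sufficiently large graphs that have an admissible partition into clusters of size $s$.
\begin{enumerate}[a)]
\item If $s\ge c\sqrt n$, where $c>0$ is a constant with $(p-q-4\epsilon)c>8$, then the admissible partition is unique and can be found in polynomial time.
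\item If only $s\ge7.9\sqrt n/(p-q)$ is assumed, there can be $n^{\Omega(\log n/\log\log n)}$ admissible partitions. Under rETH, recovery takes time $n^{\Omega(\log n/\log\log n)}$ even when there is just one.
\item If only $s\ge n^\alpha$ is assumed, for a fixed rational $0<\alpha<1/2$, then recovering a unique admissible partition is NP-hard under randomized reductions, and under rETH it takes time $\exp(\tilde\Omega(n^{1-2\alpha}))$. A list containing all admissible partitions can be computed in time $\exp(\tilde O(n^{1-2\alpha}))$.
\end{enumerate}
\end{thm}

Part a) is a deterministic form of known analyses of a semidefinite program~\cite{Ames,ChenXu}, and we include it to locate the constant. Parts b) and c) are, to our knowledge, new. They are not lower bounds for the random model. In fact, the random model can be solved in time $n^{O(\log n)}$ whenever $s\ge n^\alpha$ (see Section~\ref{upper}). Under rETH, part c) therefore shows that below $\sqrt n$ the events lose most of the benefit of randomness.

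For the random model, Kothari, Vempala, Wein and Xu~\cite{KVWX} give evidence for a barrier at $n^{1/2-o(1)}$. They prove a lower bound for low-degree tests, and they reduce from planted clique when the clusters leave part of the graph uncovered. Mosievskiy and Reyzin~\cite{MR} prove sum-of-squares and statistical query lower bounds when the total planted size is below $\sqrt n$.

The closest earlier work is on worst-case instances. David and Feige~\cite{DF} show that 3-coloring is NP-hard when a coloring is planted adversarially in a spectral expander, and Buhai, Hua, Steurer and V\'ari-Kakas~\cite{BHSV} give algorithms and matching Unique Games hardness for one-sided expanders. Both papers concern a constant number of parts. Quasi-polynomial lower bounds under ETH are known for finding one dense subgraph~\cite{BKRW} or one community~\cite{Rubinstein} in an arbitrary graph, by the birthday repetition technique of~\cite{AIM}. Those results impose no spectral conditions. See Appendix~\ref{prevwork} for a comparison.

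A natural way to make a hard instance look random is to place a small hard graph next to a large easy one, as in~\cite{DF}. This cannot work here, because admissibility passes to every union of clusters. If a reduction knows all but $o(s)$ of the clusters, then the algorithm of~\cite{CFR} finds the rest. So the reduction must build many clusters that it cannot locate, and they must still fit together exactly.

We do this with many overlapping copies of a gadget. As in~\cite{FGLSS}, the vertices of a gadget stand for claims about a solution. Each vertex of our graph lies in several gadgets, and the claims it makes in them are mutually exclusive and exhaustive. Every solution therefore yields an exact partition. The gadget is the collinearity graph of a hyperbolic quadric, a classical strongly regular graph~\cite{BVM}. It has quasi-polynomially many maximum cliques, yet after centering its largest eigenvalue is essentially the size of one of them. This is what lets us come close to the constant $8$.

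\subsection{Outline}

Section~\ref{problem} defines the problem. Section~\ref{reduction} states our results precisely and presents the reduction. Sections~\ref{random}--\ref{deviation} develop the estimates needed to analyze it: Section~\ref{random} treats the noise from sampling edges, Section~\ref{gadget} a single gadget, Section~\ref{overlaps} the overlaps between gadgets, and Section~\ref{deviation} their sum. We prove the lower bounds in Section~\ref{correctness} and the upper bounds in Section~\ref{upper}.

\section{The admissible partition problem}\label{problem}

Throughout, $0<q<p\le1$ and $0<\epsilon<(p-q)/2$ are fixed rationals. The main objects are the following.
\begin{itemize}
\item $\hat G$ -- a graph on $n=ks$ vertices, with adjacency matrix $\hat A$.
\item $\mathcal C=\{C_1,\ldots,C_k\}$ -- a partition of the vertices into \emph{clusters} of size $s$.
\item $H:=\sum_i\1_{C_i}\1_{C_i}\trans$ -- the cluster matrix of $\mathcal C$.
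\item $A:=q\1\1\trans+(p-q)H$ -- the ideal adjacency matrix.
\end{itemize}

\begin{defn}[Admissible partition]
The partition $\mathcal C$ is \emph{admissible} for $\hat G$ if
\begin{equation}\label{spectral}
\|(\hat A-A)_J\|_2\le8\sqrt{|J|s}\qquad\text{for every }J\subseteq[k],
\end{equation}
where the subscript restricts rows and columns to $V_J:=\bigcup_{i\in J}C_i$, and if every cluster $S$ satisfies
\begin{equation}\label{degree}
|N(v)\cap S|\ge(p-\epsilon)s\ \text{ for }v\in S,\qquad |N(v)\cap S|\le(q+\epsilon)s\ \text{ for }v\notin S.
\end{equation}
\end{defn}

These are exactly the events in~\cite[Section~7.3]{CFR}. There are exponentially many of them, so it is useful to have a weaker notion that is easy to check.

\begin{defn}[Tiling]
A \emph{tile} is a set $S$ of $s$ vertices that satisfies~(\ref{degree}) and $\|\hat A[S]-p\1\1\trans\|_2\le8\sqrt s$. A \emph{tiling} is a partition of the vertices into tiles.
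\end{defn}

\begin{prob}\label{prob}
Given $s$ and a graph $\hat G$ that has an admissible partition into clusters of size $s$, find a tiling of $\hat G$.
\end{prob}

Every admissible partition is a tiling. Our hard instances have exactly one tiling, so on them Problem~\ref{prob} is the same as recovering the unique admissible partition.

\subsection{Graph and matrix notation}
\begin{itemize}
\item $N(v)$ -- the neighborhood of $v$ in $\hat G$.
\item $\1_S$, $\1$ -- the indicator vector of $S$ and the all-ones vector.
\item $Y[S]$ -- the principal submatrix of $Y$ on $S$. Thus $Y_J=Y[V_J]$.
\item $\|\cdot\|_2$, $\|\cdot\|_F$ -- the Euclidean or spectral norm, and the Frobenius norm.
\item $Y\preceq Y'$ -- the matrix $Y'-Y$ is positive semidefinite.
\item $L_\alpha(n):=n^{1-2\alpha}\log^2n/\log\log n$.
\item $\tilde O$, $\tilde\Omega$ -- bounds up to powers of $\log n$. Hidden constants may depend on $p,q,\epsilon,\alpha$.
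\item a.s.\ -- with probability $1-o(1)$. Inequalities are asserted for sufficiently large $n$.
\end{itemize}

\section{The reduction}\label{reduction}

Let $c:=7.9/(p-q)$ from now on, and fix a rational $\alpha\in(0,1/2]$. Theorem~\ref{introthm} follows from the next three theorems.

\begin{thm}\label{mainthm}
Consider Problem~\ref{prob} on graphs with $s\ge cn^\alpha$ that have exactly one tiling. Under rETH, there is a $\delta>0$ such that no randomized algorithm solves it with probability $2/3$ in time $O(\exp(\delta L_\alpha(n)))$. If $\alpha<1/2$, then no randomized polynomial time algorithm does so unless $\mathrm{NP}=\mathrm{RP}$.
\end{thm}

\begin{thm}\label{countthm}
For infinitely many $n$ there are an $s\ge cn^\alpha$ and an $n$-vertex graph with $\exp(\Omega(L_\alpha(n)))$ admissible partitions into clusters of size $s$.
\end{thm}

\begin{thm}\label{upperthm}
The following hold for sufficiently large $n$.
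\begin{enumerate}[a)]
\item Let $c'>0$ be a constant with $(p-q-4\epsilon)c'>8$. If $s\ge c'\sqrt n$, then there is at most one admissible partition, and if it exists it can be found in polynomial time.
\item If $s\ge n^\alpha$, then a list of tilings that includes every admissible partition can be computed deterministically in time $\exp(O(n^{1-2\alpha}\log^4n))$.
\end{enumerate}
\end{thm}

Theorem~\ref{countthm} needs no complexity assumption. It shows that no argument using only~(\ref{spectral}) and~(\ref{degree}) can establish recovery with the constant $7.9/(p-q)$, whatever the algorithm.

\subsection{Parameters}

All parameters are determined by a large integer $K$.
\begin{itemize}
\item $\Lambda:=\lceil\log K\rceil$, $Q$ is the least prime above $\Lambda^2$, and $\F$ is the field with $Q$ elements.
\item $d=3d_0$ is the largest multiple of $3$ with $Q^d\le K^{0.001}$, and $m:=(Q^d-1)/(Q-1)$.
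\item $b:=\lceil c^2K/m\rceil$, $s:=mb$, and $\lambda:=s/K$.
\item $T:=\lfloor(s/c)^{1/\alpha}/(Ks)\rfloor$, $k:=TK$, and $n:=ks$.
\end{itemize}
Then $m=K^{0.001-o(1)}$, $c^2\le\lambda=c^2+o(1)$, $n=\Theta(K^{1/\alpha})$, $T=\Theta(n^{1-2\alpha})$, and $s\ge cn^\alpha$. In the case $\alpha=1/2$ we have $T=1$.

Let $\mathcal U$ be the set of vectors in $\F^d$ whose first nonzero coordinate is $1$, so that $|\mathcal U|=m$. A \emph{point} is a pair $(u,a)\in\mathcal U\times\F^d$ with $a\cdot u=0$. Put $\varphi(0):=1$ and $\varphi(x):=-1/(Q-1)$ for $x\in\F\setminus\{0\}$. The \emph{gadget matrix} $W$ is indexed by the points, with
\[W_{(u,a),(u',a')}:=\varphi(a\cdot u'+a'\cdot u).\]
Two points are \emph{orthogonal} if $a\cdot u'+a'\cdot u=0$. If $X\in\F^{d\times d}$ is alternating, i.e.\ $X\trans=-X$, then the $m$ points $(u,Xu)$ are pairwise orthogonal.

\subsection{Constraint systems}

The reduction starts from constraints on $T$ unknown alternating matrices. We call $i\in[T]$ a \emph{block} and $(i,u)\in[T]\times\mathcal U$ a \emph{slot}.

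\begin{defn}[System]
A \emph{system} specifies, for each slot $(i,u)$, a set of \emph{allowed labels} $a\in\F^d$ with $a\cdot u=0$. It also specifies a set of \emph{links}. A link consists of two distinct slots $(i,u),(i',u')$ and two functions $\beta,\beta':\F^d\to\{0,1\}$. Each slot is in at most one link, and slots in which $u$ is a standard basis vector are in none. A \emph{solution} is a tuple $\mathbf X=(X_1,\ldots,X_T)$ of alternating matrices such that $X_iu$ is allowed for every slot $(i,u)$ and $\beta(X_iu)=\beta'(X_{i'}u')$ for every link.
\end{defn}

A \emph{role} of block $i$ is a triple $r=(i,u,a)$ with $a$ allowed for $(i,u)$. It stands for the claim $X_iu=a$. Roles of one block are distinct points, and we index $W$ by them accordingly.

We group the roles into $Tm$ \emph{classes}. The roles of an unlinked slot form one class. The roles of two linked slots form the two classes
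\[\{(i,u,a):\beta(a)=j\}\cup\{(i',u',a'):\beta'(a')\ne j\},\qquad j=0,1.\]
Suppose that one role is chosen in each slot. Then \emph{every class contains exactly one chosen role if and only if all links are satisfied}.

A class has at most $2m$ roles. Number them $1,2,\ldots$ and give the $j$th role $r$ the \emph{offset} $\iota(r):=j+4mj^2\in\Z_K$. The sum of the offsets of roles $j$ and $j'$ determines $j+j'$ and $j^2+j'^2$. Hence, within a class, the differences $\iota(r')-\iota(r)$ with $r\ne r'$ are nonzero and distinct.

\begin{algorithm}[H]
\caption{}\label{alg}
Given a system:
\begin{enumerate}
\item For each class $\theta$, create a \emph{pool} of vertices $V_\theta:=\{\theta\}\times[b]\times\Z_K$. There are $TmbK=n$ vertices in all.
\item\label{step:perm} For each class $\theta$ and each $w\in[b]$, choose an independent uniform permutation $\pi_{\theta,w}$ of $\Z_K$. For $r\in\theta$ and $t\in\Z_K$, let
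\[U_{r,t}:=\{(\theta,w,y):\pi_{\theta,w}(y+\iota(r))=t\},\qquad\psi_{r,t}:=\1_{U_{r,t}}-\tfrac1K\1_{V_\theta}.\]
\item Let
\[B:=\sum_{i\in[T]}\ \sum_{t\in\Z_K}\ \sum_{r,r'\text{ roles of block }i}W_{r,r'}\,\psi_{r,t}\psi_{r',t}\trans,\]
and obtain $B^*$ by moving each entry of $B$ to the nearest number in $[-1/(Q-1),1]$.
\item\label{step:edges} Output the graph $\hat G$ in which distinct vertices $v,v'$ are joined independently with probability $q+(p-q)B^*_{vv'}$.
\end{enumerate}
\end{algorithm}

The probabilities in step~\ref{step:edges} lie in $[0,p]$, since $q>0$ and $Q\to\infty$.

Algorithm~\ref{alg} should be read as follows. For each role $r\in\theta$, the sets $U_{r,t}$ split the pool $V_\theta$ into $K$ parts of size $b$. We call $g=(i,t)\in[T]\times\Z_K$ a \emph{gadget}. Its vertex set $U_g$ is the union of the sets $U_{r,t}$ over the roles $r$ of block $i$, and the vertices of $U_{r,t}$ \emph{play the role $r$} in $g$. Each vertex plays every role of its class exactly once, and it plays different roles in different gadgets. So a vertex lies in at most $2m$ gadgets, and a gadget has at most $m^2$ roles and $ms$ vertices.

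If $X$ is alternating and $(i,u,Xu)$ is a role for every $u\in\mathcal U$, we call
\[S_{g,X}:=\bigcup_{u\in\mathcal U}U_{(i,u,Xu),t}\]
a \emph{standard set} of the gadget $g=(i,t)$. It has $s$ vertices. Given a solution $\mathbf X$, call the roles $(i,u,X_iu)$ \emph{true} and all other roles \emph{decoys}. Each class has exactly one true role. Therefore the $k$ sets $C_g:=S_{g,X_i}$ form a partition $\mathcal C_{\mathbf X}$ of the vertices. We will show that $\mathcal C_{\mathbf X}$ is a.s.\ admissible, and that a.s.\ every tiling comes from a solution in this way.

We will also use the matrix $B^0$, defined like $B$ but with $\1_{U_{r,t}}$ in place of $\psi_{r,t}$. The entry $B^0_{vv'}$ is a sum of entries of $W$, one for each gadget containing both $v$ and $v'$. For $r\in\theta$ and $r'\in\theta'$ we have $\sum_t\psi_{r,t}\psi_{r',t}\trans=\sum_t\1_{U_{r,t}}\1_{U_{r',t}}\trans-\frac1K\1_{V_\theta}\1_{V_{\theta'}}\trans$. It follows that
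\begin{equation}\label{centering}
|B_{vv'}-B^0_{vv'}|\le4m^2/K,\qquad\sum_{v'}|B_{vv'}|\le4m^2s .
\end{equation}

\subsection{Running time}

There are at most $Tm^2\le n$ roles, and every entry of $B$ is an explicit sum of $\poly(n)$ rational terms. So Algorithm~\ref{alg} runs in time $\poly(n)$; its random choices can be simulated by fair coins with exponentially small error. Given $\mathcal C_{\mathbf X}$ and the sets $U_{r,t}$, the solution $\mathbf X$ can be read off in time $\poly(n)$, as long as no two gadgets share $s$ vertices.

\section{Perturbations of random symmetric matrices}\label{random}

In this section $Z$ is a random symmetric $N\times N$ matrix with zero diagonal. Its entries above the diagonal are independent, have mean zero, and each lie in an interval of length $1$. In particular their variances are at most $1/4$. We use two known results.

\begin{thm}[F\"uredi and Koml\'os~\cite{FK}, Vu~\cite{Vu}]\label{fk}
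With probability $1-o(1)$ we have $\|Z\|_2\le(1+o(1))\sqrt N$, uniformly over such $Z$ as $N\to\infty$.
\end{thm}

\begin{thm}[Talagrand~\cite{Talagrand}]\label{talagrand}
There are absolute constants $c_1,c_2>0$ with the following property. If $F$ is a convex $1$-Lipschitz function of independent random variables, each lying in an interval of length $1$, then $\Pr[|F-\expval F|\ge x]\le c_1e^{-c_2x^2}$ for all $x\ge0$.
\end{thm}

By the triangle inequality, adding $Z$ to a matrix raises its norm by at most about $\sqrt N$. The increase is much smaller if the matrix has few large eigenvalues.

\begin{lemma}\label{noise}
There is an absolute constant $\delta>0$ such that the following holds for large $N$. If $Y$ is a fixed symmetric matrix with $\|Y\|_2\le7.964\sqrt N$ and $\|Y\|_F\le\delta N$, then $\|Y+Z\|_2\le8\sqrt N$ with probability $\ge1-e^{-\delta N}$.
\end{lemma}

\begin{proof}
Let $\tau>0$ be a small constant. Let $P$ project onto the eigenvectors of $Y$ whose eigenvalues exceed $\tau\sqrt N$ in absolute value. Its rank is at most $\delta^2N/\tau^2$, so the unit sphere of its range has a $\tau$-net of size at most $(3/\tau)^{\delta^2N/\tau^2}$.

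For a fixed unit vector $\x$ we have $\expval[\x\trans Z\x]=0$ and $\expval\|Z\x\|_2\le\sqrt N/2$. The functions $\x\trans Z\x$, $\|Z\x\|_2$ and $\|Z\|_2$ are convex and $\sqrt2$-Lipschitz in the entries above the diagonal. Take $\delta$ small compared with $\tau$. By Theorems~\ref{fk} and~\ref{talagrand}, with probability $\ge1-e^{-\delta N}$,
\[\|Z\|_2\le(1+\tau)\sqrt N,\qquad|\x\trans Z\x|\le\tau\sqrt N,\qquad\|Z\x\|_2\le(\tfrac12+\tau)\sqrt N\]
for all $\x$ in the net. Then $\|PZP\|_2=O(\tau)\sqrt N$ and $\|ZP\|_2\le(\frac12+O(\tau))\sqrt N$. For a unit vector $\f$, put $a_1:=\|P\f\|_2$ and $a_2:=\|\f-P\f\|_2$. We get
\[|\f\trans(Y+Z)\f|\le\big(7.964a_1^2+a_1a_2+a_2^2+O(\tau)\big)\sqrt N.\]
Since $(8-7.964)(8-1)>1/4$, the maximum of $7.964a_1^2+a_1a_2+a_2^2$ on the unit circle is less than $8$. It remains to choose $\tau$ small enough.
\end{proof}

\section{Eigenvalues of $W$}\label{gadget}

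Let
\[\eta:=\frac{Q^{d-1}}{Q-1}=O(m/Q),\qquad\mu:=(Q+1)\eta=(1+o(1))m.\]
The spectra in the next lemma are classical (see~\cite{BVM}). We give a direct proof of the bounds we need.

\begin{lemma}\label{Weigs}
We have $-\eta I\preceq W\preceq Q\eta I$. The $m\times m$ matrix $(\varphi(z\cdot u))_{z,u\in\mathcal U}$ has norm at most $\sqrt{2\eta}$, and each of its rows sums to $-1/(Q-1)$.
\end{lemma}

\begin{proof}
Let $\mathrm e$ be a nontrivial additive character of $\F$. Then
\[\varphi(x)=\frac1{Q-1}\sum_{\xi\ne0}\mathrm e(\xi x)=\frac1{(Q-1)^2}\sum_{\xi,\xi'\ne0}\mathrm e(\xi\xi'x).\]
For a nondegenerate bilinear form $\omega$ on $\F^D$, the matrix $(\mathrm e(\omega(x,y)))_{x,y}$ is $Q^{D/2}$ times a unitary matrix. Take a function on a set of pairwise nonproportional nonzero vectors, and extend it to be constant on their nonzero multiples and zero elsewhere. This multiplies its squared norm by $Q-1$. Hence $(\varphi(\omega(x,y)))_{x,y}$, restricted to such a set, has norm at most $Q^{D/2}/(Q-1)$. The cases $D=2d$ and $D=d$ give the two upper bounds.

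A nonzero linear functional on $\F^D$ vanishes on $(Q^{D-1}-1)/(Q-1)$ of the lines through the origin and is nonzero on the other $Q^{D-1}$. So its values under $\varphi$ sum to $-1/(Q-1)$ over these lines. This gives the row sums.

For the lower bound, fix a nonzero alternating form $\det_\ell$ on each two-dimensional subspace $\ell\subseteq\F^d$. For a point $(u,a)$ with $u\in\ell$, put $\val_\ell(u,a):=(a\cdot u')/\det_\ell(u,u')$, where $u'\in\ell\setminus\F u$. This does not depend on $u'$, because $a\cdot u=0$. Let $W_\ell$ have entries $\varphi(\val_\ell(u,a)-\val_\ell(u',a'))$ when $u,u'\in\ell$, and $0$ otherwise. The character formula for $\varphi$ shows that $W_\ell\succeq0$.

If $u\ne u'$ span $\ell$, then $a\cdot u'+a'\cdot u=\det_\ell(u,u')(\val_\ell(u,a)-\val_\ell(u',a'))$. So $\sum_\ell W_\ell$ agrees with $W$ on these entries. If $u=u'$, the entry of $\sum_\ell W_\ell$ is obtained by applying $\varphi$ to the functional $a-a'$ and summing over the lines of $\F^d/\F u$. It equals $\eta-1/(Q-1)$ if $a=a'$, and $-1/(Q-1)$ otherwise, while the entry of $W$ is $1$. Let $W_=\succeq0$ be the indicator matrix of $u=u'$. Then $W+\eta I=\sum_\ell W_\ell+\frac Q{Q-1}W_=\succeq0$.
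\end{proof}

A union of clusters contains different fractions of the various sets $U_{r,t}$. We therefore need a weighted version of the bound on $W$.

\begin{lemma}\label{weighted}
Let $\rho>0$, and let $\Delta$ be a vector indexed by the points with entries in $[0,1]$. Then, for every $\x$,
\[|\x\trans W\x|\le\left(\rho\mu+\sqrt\mu\,\|\Delta\|_2+2\sqrt{\rho\mu\eta}\right)\sum_r\frac{x_r^2}{\rho+\Delta_r}.\]
\end{lemma}

\begin{proof}
Scale $\x$ so that the last sum is $1$. Put $y_r:=\sqrt\rho\,x_r/(\rho+\Delta_r)$, $z_r:=\sqrt{\Delta_r}\,x_r/(\rho+\Delta_r)$ and $z'_r:=\sqrt{\Delta_r}\,z_r$. Then $\x=\sqrt\rho\,\y+\z'$ and $\|\y\|_2^2+\|\z\|_2^2=1$.

The matrix $W$ has norm at most $\mu$ from $\ell_2$ to $\ell_2$, and at most $1$ from $\ell_1$ to $\ell_\infty$. By the Riesz--Thorin theorem, it has norm at most $\sqrt\mu$ from $\ell_{4/3}$ to $\ell_4$. With $\gamma:=\sqrt\mu\|\Delta\|_2$, H\"older's inequality gives
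\[|{\z'}\trans W\z'|\le\sqrt\mu\,\|\z'\|_{4/3}^2\le\gamma\|\z\|_2^2 .\]
Next apply the Cauchy--Schwarz inequality to the form $0\preceq W+\eta I\preceq\mu I$. Since $\|\z'\|_2\le\|\z\|_2$,
\[|\y\trans W\z'|\le\big(\sqrt{\mu(\gamma+\eta)}+\eta\big)\|\y\|_2\|\z\|_2\le\big(\sqrt{\mu\gamma}+2\sqrt{\mu\eta}\big)\|\y\|_2\|\z\|_2 .\]
Therefore
\[|\x\trans W\x|\le\big(\sqrt{\rho\mu}\,\|\y\|_2+\sqrt\gamma\,\|\z\|_2\big)^2+4\sqrt{\rho\mu\eta}\,\|\y\|_2\|\z\|_2\le\rho\mu+\gamma+2\sqrt{\rho\mu\eta}.\qedhere\]
\end{proof}

\section{Overlaps between the gadgets}\label{overlaps}

This section collects everything we need from the random permutations in step~\ref{step:perm}. Let $\Gamma:=I-\frac1K\1\1\trans$ be the $K\times K$ centering matrix, and let $\Psi_r$ be the $n\times K$ matrix with columns $\psi_{r,t}$. Thus $\Psi_r$ is the matrix with columns $\1_{U_{r,t}}$ multiplied on the right by $\Gamma$, and $\Psi_r\trans\Psi_r=b\Gamma$.

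\begin{lemma}\label{mixing}
The following hold a.s.
\begin{enumerate}[a)]
\item Any two gadgets share at most $m^4$ vertices.
\item Let $r\ne r'$ be roles of a class $\theta$. Let $V'$ be either $V_\theta$ or $\bigcup_{t\in\mathcal I}U_{r'',t}$, where $r''$ is a third role of $\theta$ and $\mathcal I\subseteq\Z_K$. For all such choices,
\[\|\Psi_r\trans\diag(\1_{V'})\Psi_{r'}\|_2\le K^{0.88}.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $r\ne r'$ in a class, and fix $t,t'$. Each $w\in[b]$ contributes at most one vertex to $U_{r,t}\cap U_{r',t'}$. It does so with probability at most $1/(K-1)\le1/b$, independently of the others. So this intersection has size at least $\Lambda$ with probability at most $1/\Lambda!=n^{-\omega(1)}$. A.s.\ all these intersections are smaller than $\Lambda$, and then two gadgets share at most $m^2\cdot2m\cdot\Lambda\le m^4$ vertices.

For b), let $R_{tt'}:=|U_{r,t}\cap U_{r',t'}\cap V'|$. The matrix to be bounded is $\Gamma R\Gamma$. The diagonal of $R$ is zero. For $t\ne t'$, the expectation of $R_{tt'}$ is $b/(K-1)$ if $V'=V_\theta$, and $b|\mathcal I\setminus\{t,t'\}|/((K-1)(K-2))$ in the other case. So $\expval R$ differs from a constant matrix by $O(1)$ in norm, and $\|\Gamma(\expval R)\Gamma\|_2=O(1)$.

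Put $\tilde R:=R-\expval R$. For sign vectors $\x,\z$, exchanging two values of one permutation changes $\x\trans R\z$ by at most $12$. Expose the $bK$ values of the permutations one at a time. Azuma's inequality gives
\[\Pr\big[|\x\trans\tilde R\z|>K^{3/2}\big]\le2\exp(-K^2/(288b))=e^{-\omega(K)}.\]
There are at most $8^K\poly(n)$ choices of $\x,\z,\mathcal I$ and the roles, so a.s.\ none of these events occurs. The entries of $\tilde R$ are at most $\Lambda$ in absolute value, and hence
\[\|\tilde R\|_2^4\le\tr\big((\tilde R\tilde R\trans)^2\big)=\sum_{t_1,t_1'}\tilde R_{t_1t_1'}\sum_{t,t'}\tilde R_{tt_1'}\tilde R_{tt'}\tilde R_{t_1t'}\le K^2\Lambda\cdot\Lambda^2K^{3/2}.\]
Thus $\|\Gamma R\Gamma\|_2\le\Lambda K^{7/8}+O(1)\le K^{0.88}$.
\end{proof}

Part a) implies that replacing $B$ by $B^*$ has little effect. From now on, $\expval\hat A$ denotes the expectation over step~\ref{step:edges} only.

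\begin{lemma}\label{clipping}
Assume the conclusion of Lemma~\ref{mixing}a). Then the absolute values in each row of $\expval\hat A-q\1\1\trans-(p-q)B$ sum to $O(m^7)=o(\sqrt s)$.
\end{lemma}

\begin{proof}
Fix $v$, and use~(\ref{centering}). If $v'$ shares no gadget with $v$, then $B^*_{vv'}=B_{vv'}$. At most $2m^2s$ vertices share exactly one gadget with $v$, and for these $|B^*_{vv'}-B_{vv'}|\le4m^2/K$. At most $4m^6$ vertices share two or more gadgets with $v$. Each of these contributes $O(m)$, as does the diagonal entry.
\end{proof}

Now fix a solution $\mathbf X$. The clusters of $\mathcal C_{\mathbf X}$ are indexed by the gadgets, so $J$ will denote a set of gadgets. For a gadget $g=(i,t)$ we use the following notation.
\begin{itemize}
\item The \emph{pattern} of a decoy $(i,u,a)$ is the vector $z\in\mathcal U$ proportional to $a-X_iu$.
\item $D_{g,z}$ is the set of vertices that play a decoy of pattern $z$ in $g$. Such a decoy has $z\cdot u=0$, so there are at most $Q^{d-1}-1\le m$ of them, and $|D_{g,z}|\le s$.
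\item For a decoy $r$ of block $i$, let $j(r)$ be the block of the true role in the class of $r$. The \emph{load vector} $\h_{r,t}\in\R^K$ has entries $\h_{r,t}(t'):=|U_{r,t}\cap C_{(j(r),t')}|$. They sum to $b$.
\end{itemize}

\begin{lemma}\label{loads}
For a fixed solution, a.s.\ the following hold for every gadget $g=(i,t)$ and every $z\in\mathcal U$.
\begin{enumerate}[a)]
\item $D_{g,z}$ has at most $\Lambda$ vertices in each cluster.
\item If $|J|\le K^{0.9}$, there are at most $2\Lambda|J|$ pairs $(v,g')$ such that $v\in D_{g,z}\cap V_J$, $g'\in J$, and $v$ plays a decoy in $g'$.
\item The Gram matrix of the vectors $\Gamma\h_{r,t}$, where $r$ ranges over the decoys of block $i$, has norm at most $(1+o(1))b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $g$ and condition on the positions $y_{\theta,w}:=\pi_{\theta,w}^{-1}(t)$. For $r\in\theta$, the $w$th vertex of $U_{r,t}$ plays another role $r'\in\theta$ in a gadget whose second coordinate is $\pi_{\theta,w}(y_{\theta,w}+\iota(r')-\iota(r))$. By the choice of offsets, different pairs $(r,r')$ read different positions, and at most $4m^2$ positions of each permutation are read. So if we reveal these values one at a time, in any order, each is uniform on a set of size at least $K/2$.

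It follows that a given cluster contains $\Lambda$ or more vertices of $D_{g,z}$ with probability at most $\binom s\Lambda(2/K)^\Lambda\le(2\lambda)^\Lambda/\Lambda!=n^{-\omega(1)}$. This proves a).

For b), first reveal only the clusters containing the vertices of $D_{g,z}$, and suppose that a) holds for this set. Fix a nonempty $J$. Then $|D_{g,z}\cap V_J|\le\Lambda|J|$, which bounds the number of pairs with $g'=g$. These vertices play at most $2m\Lambda|J|$ further decoys. Each of those falls in a gadget of $J$ with conditional probability at most $2|J|/K$. The probability that $\Lambda|J|$ or more of them do so is at most
\[\binom{2m\Lambda|J|}{\Lambda|J|}\left(\frac{2|J|}K\right)^{\Lambda|J|}\le\left(\frac{4em|J|}K\right)^{\Lambda|J|}\le K^{-0.09\Lambda|J|}=n^{-\omega(|J|)}.\]
A union bound over $g$, $z$ and $J$ proves b).

For c), we drop the conditioning. Fix decoys $r,r'$ of block $i$, possibly equal. Let $t_w$ and $t'_w$ be the second coordinates of the clusters containing the $w$th vertices of $U_{r,t}$ and $U_{r',t}$. Each is uniform on $\Z_K\setminus\{t\}$, and the pairs $(t_w,t'_w)$ are independent for different $w$. The inner product $\langle\h_{r,t},\h_{r',t}\rangle$ counts the pairs $(w,w')$ with $t_w=t'_{w'}$.

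Reveal $(t_w,t'_w)$ for $w=1,\ldots,b$ in turn. At step $w$ the count increases by an amount with conditional mean $2(w-1)/(K-1)+\Pr[t_w=t'_w]$. The last term is $1$ if $r=r'$ and at most $1/(K-1)$ otherwise. So these means add up to $b^2/K+b\cdot1_{r=r'}+O(1)$. Stop the process if an entry of either partial load vector exceeds $\Lambda$; this does not happen when a) holds. Until then, each increase is at most $2\Lambda+1$. Apply Azuma's inequality to the stopped martingale and take a union bound. A.s., for all $g,r,r'$,
\[\big|\langle\Gamma\h_{r,t},\Gamma\h_{r',t}\rangle-b\cdot1_{r=r'}\big|=\big|\langle\h_{r,t},\h_{r',t}\rangle-b^2/K-b\cdot1_{r=r'}\big|\le K^{0.6}.\]
The Gram matrix then has norm at most $b+m^2K^{0.6}=(1+o(1))b$.
\end{proof}

\section{Deviations between $B$ and $H$}\label{deviation}

We now prove the main estimate, which compares $B$ with the cluster matrix on all unions of clusters at once. The argument is deterministic.

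\begin{lemma}\label{hereditary}
Let $H$ be the cluster matrix of $\mathcal C_{\mathbf X}$ for a solution $\mathbf X$, and assume the conclusions of Lemmas~\ref{mixing} and~\ref{loads}. Then, uniformly over nonempty $J$,
\[\|(B-H)_J\|_2\le\big(\sqrt{\lambda+1}+o(1)\big)\sqrt{|J|s},\qquad\|(B-H)_J\|_F=o(|J|s).\]
\end{lemma}

The proof takes up the rest of this section. Let $\f$ be a unit vector supported on $V_J$. Consider an array $\x=(x_{r,t})$ indexed by the roles and $\Z_K$. For a gadget $g=(i,t)$, let $\x_g^{\rm tr}$ and $\x_g^{\rm de}$ consist of the entries $x_{r,t}$ for which $r$ is a true role or a decoy of block $i$, respectively, padded with zeros. Define
\[\mathcal D(\x):=\sum_g(\x_g^{\rm de})\trans W\x_g^{\rm de},\qquad\mathcal M(\x):=2\sum_g(\x_g^{\rm tr})\trans W\x_g^{\rm de}.\]

All entries of $W$ between true roles of a block equal $1$. So the pairs of true roles contribute exactly $H$ to $B^0$. They contribute $H-\frac1K\sum_i\1_{V^i}\1_{V^i}\trans$ to $B$, where $V^i:=\bigcup_tC_{(i,t)}$. Hence
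\begin{align}
\f\trans(B^0-H)\f&=\mathcal D(\x)+\mathcal M(\x)&&\text{for }x_{r,t}=\langle\1_{U_{r,t}},\f\rangle,\label{split0}\\
\f\trans(B-H)\f&=\mathcal D(\x)+\mathcal M(\x)-\frac1K\sum_i\langle\1_{V^i},\f\rangle^2&&\text{for }x_{r,t}=\langle\psi_{r,t},\f\rangle.\label{split1}
\end{align}
For every alternating $X$ we have
\begin{equation}\label{pattern}
W_{(u,a),(u',Xu')}=\varphi\big((a-Xu)\cdot u'\big).
\end{equation}
Thus the entries between a decoy and the true roles depend only on its pattern. Let $\sigma_{g,z}$ be the sum of the entries of $\x_g^{\rm de}$ with pattern $z$. Lemma~\ref{Weigs} gives
\begin{equation}\label{cross}
|\mathcal M(\x)|\le2\sqrt{2\eta}\sum_g\|\x_g^{\rm tr}\|_2\Big(\sum_z\sigma_{g,z}^2\Big)^{1/2}.
\end{equation}

\subsection{Unions of few clusters}

Suppose $|J|\le K^{0.9}$. By~(\ref{centering}), $\|(B-B^0)_J\|_2=O(m^2|J|)$, which is $o(\sqrt{|J|s})$. So we may use~(\ref{split0}).

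By Lemma~\ref{loads}a), at most $m\Lambda|J|$ vertices of $V_J$ play a decoy in any one gadget. The entries of $W$ are at most $1$ in absolute value, and each vertex lies in at most $2m$ gadgets. The Cauchy--Schwarz inequality gives $|\mathcal D(\x)|\le2m^2\Lambda|J|=o(\sqrt{|J|s})$.

Only gadgets $g\in J$ contribute to~(\ref{cross}), and $\sum_g\|\x_g^{\rm tr}\|_2^2\le b$. Moreover $\sigma_{g,z}=\langle\1_{D_{g,z}\cap V_J},\f\rangle$. By Lemma~\ref{loads}b), the Gram matrix of the vectors $\1_{D_{g,z}\cap V_J}$, for $g\in J$ and $z\in\mathcal U$, has row sums at most $2\Lambda|J|$. Hence $\sum_{g\in J}\sum_z\sigma_{g,z}^2\le2\Lambda|J|$, and
\begin{equation}\label{crosssmall}
|\mathcal M(\x)|=O\big(\sqrt{\eta b\Lambda|J|}\big)=O\big(\sqrt{|J|s\Lambda/Q}\big)=o\big(\sqrt{|J|s}\big).
\end{equation}
So $\|(B-H)_J\|_2=o(\sqrt{|J|s})$. This implies both claims of Lemma~\ref{hereditary} in this case.

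\subsection{Unions of many clusters}

Suppose $|J|>K^{0.9}$. The entries of $B-H$ are $O(m)$, and by~(\ref{centering}) its absolute row sums are $O(m^2s)$. Thus $\|(B-H)_J\|_F^2=O(m^3|J|s^2)=o(|J|^2s^2)$. It remains to bound the spectral norm, and we take $\x$ as in~(\ref{split1}). Put
\[\mathcal I_j:=\{t:(j,t)\in J\},\qquad\rho_j:=\frac{|\mathcal I_j|}K,\qquad\rho_*:=\max_j\rho_j,\qquad\kappa:=\sum_j\rho_j=\frac{|J|}K .\]
Let $\zeta:=K^{-0.11}$. Note that $\zeta=o(\min\{1,\kappa\})$, $\rho_*\le\sqrt\kappa$, and $s\sqrt\kappa=\sqrt\lambda\sqrt{|J|s}$. Define weights $\rho_{r,t}:=|U_{r,t}\cap V_J|/b$ if $r$ is a decoy, and $\rho_{r,t}:=1$ if $r$ is true. We claim that
\begin{equation}\label{bessel}
\sum_{r,t}\frac{x_{r,t}^2}{\rho_{r,t}+\zeta}\le b .
\end{equation}
This inequality will let us treat the gadgets separately, even though they overlap.

To prove it, let $\Pi:=\diag(\1_{V_J})$, and let $\Psi$ be the matrix with all the columns $\psi_{r,t}$, so that $\x=\Psi\trans\Pi\f$. The submatrix $\Psi_r\trans\Pi\Psi_{r'}$ of $\Psi\trans\Pi\Psi$ vanishes unless $r$ and $r'$ lie in the same class $\theta$. Let $r_0$ be the true role of $\theta$, and let $j$ be its block. Then $V_J\cap V_\theta=\bigcup_{t\in\mathcal I_j}U_{r_0,t}$. There are four kinds of submatrices.
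\begin{itemize}
\item For distinct decoys $r,r'$, Lemma~\ref{mixing}b) gives $\|\Psi_r\trans\Pi\Psi_{r'}\|_2\le K^{0.88}$.
\item For a decoy $r$ we have $\Psi_r\trans\Pi\Psi_{r_0}=\Psi_r\trans\Psi_{r_0}\diag(\1_{\mathcal I_j})\Gamma$, because $\Psi_r\trans\1_{V_\theta}=0$. This also has norm at most $K^{0.88}$.
\item For the true role, $\Psi_{r_0}\trans\Pi\Psi_{r_0}\preceq bI$.
\item For a decoy $r$ we have $\Psi_r\trans\Pi\Psi_r=b\Gamma\diag(\y)\Gamma$, where $\y:=(\rho_{r,t})_t$. Also $b\Gamma\y=\Psi_r\trans\Psi_{r_0}\1_{\mathcal I_j}$, which has norm at most $K^{0.88}\sqrt K$. Writing $\diag(\y)$ in block form with respect to $\1$ and its orthogonal complement gives $\Gamma\diag(\y)\Gamma\preceq\diag(\y)+2K^{-1/2}\|\Gamma\y\|_2I$. So $\Psi_r\trans\Pi\Psi_r\preceq b\diag(\y)+2K^{0.88}I$.
\end{itemize}
A class has at most $2m$ roles, and $(2m+2)K^{0.88}\le\zeta b$. Hence $\Psi\trans\Pi\Psi\preceq bD^2$, where $D:=\diag(\sqrt{\rho_{r,t}+\zeta})$. Equivalently, $\|D^{-1}\Psi\trans\Pi\|_2^2\le b$, which proves~(\ref{bessel}).

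We now bound the three terms of~(\ref{split1}). By Lemma~\ref{loads}a), the weights $\rho_{r,t}+\zeta$ of the decoys of one pattern in one gadget sum to at most $(\Lambda|J|+\zeta s)/b\le2\Lambda|J|/b$. So~(\ref{bessel}) and the Cauchy--Schwarz inequality give $\sum_{g,z}\sigma_{g,z}^2\le2\Lambda|J|$. Also $\|\x\|_2^2\le2b$ by~(\ref{bessel}). By~(\ref{cross}), the bound~(\ref{crosssmall}) on $\mathcal M(\x)$ holds again.

Next fix a gadget $(i,t)$. Let $\Delta_r:=\max\{\rho_{r,t}-\rho_{j(r)},0\}$ for the decoys of block $i$, and $\Delta_r:=0$ for all other points. If $j(r)=j$, then
\[b(\rho_{r,t}-\rho_j)=\langle\Gamma\h_{r,t},\Gamma\1_{\mathcal I_j}\rangle,\qquad\|\Gamma\1_{\mathcal I_j}\|_2^2=K\rho_j(1-\rho_j).\]
Apply Lemma~\ref{loads}c) for each $j$ and add the results. Since $K/b=m/\lambda$,
\[\|\Delta\|_2^2\le(1+o(1))\frac m\lambda\sum_j\rho_j(1-\rho_j).\]
Now apply Lemma~\ref{weighted} to each $\x_g^{\rm de}$ with $\rho:=\rho_*+\zeta\le2\kappa$. For decoys we have $\rho+\Delta_r\ge\rho_{r,t}+\zeta$, so~(\ref{bessel}) yields
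\begin{align*}
|\mathcal D(\x)|&\le s\Big(\rho_*+\Big(\frac1\lambda\sum_j\rho_j(1-\rho_j)\Big)^{1/2}\Big)+o(s\sqrt\kappa)\\
&\le s\sqrt{1+1/\lambda}\,\Big(\rho_*^2+\sum_j\rho_j(1-\rho_j)\Big)^{1/2}+o(s\sqrt\kappa)\ \le\ \big(\sqrt{1+1/\lambda}+o(1)\big)s\sqrt\kappa .
\end{align*}
The right side is $(\sqrt{\lambda+1}+o(1))\sqrt{|J|s}$.

The sum subtracted in~(\ref{split1}) lies between $0$ and $s\rho_*$, since the sets $V^i$ are disjoint and $|V^i\cap V_J|=\rho_iKs$. This gives the required upper bound on $\f\trans(B-H)\f$. For the lower bound there are two cases. If $\kappa\le1/Q$, then $s\rho_*\le s\kappa=o(s\sqrt\kappa)$, and the bound on $|\mathcal D(\x)|$ suffices. If $\kappa>1/Q$, then Lemma~\ref{Weigs} gives $\mathcal D(\x)\ge-2\eta b=-o(s\sqrt\kappa)$, and $s\rho_*\le s\sqrt\kappa$. This completes the proof of Lemma~\ref{hereditary}.\qed

\section{Proof of the reduction's correctness}\label{correctness}

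\subsection{Technical lemmas}

The remaining lemmas are used as follows.
\begin{itemize}
\item Lemmas~\ref{degrees} and~\ref{complete} show that a solution gives an admissible partition.
\item Lemmas~\ref{tiles} and~\ref{sound} show that every tile is a standard set, and that every tiling comes from a solution.
\item Lemma~\ref{encode} expresses a 3CNF formula as a system.
\end{itemize}
In the first four, $\hat G$ is the output of Algorithm~\ref{alg} on a system that has a solution. All estimates are uniform in the system and the solution.

\begin{lemma}\label{degrees}
A.s., for every standard set $S$ and every vertex $v$, the number $|N(v)\cap S|$ is $ps+o(s)$ if $v\in S$, and $qs+o(s)$ otherwise.
\end{lemma}

\begin{proof}
Let $S=S_{g,X}$. By~(\ref{pattern}) and Lemma~\ref{Weigs}, the contribution of the gadget $g$ to $(B^0\1_S)_v$ is $s$ if $v\in S$, is $-b/(Q-1)$ if $v\in U_g\setminus S$, and is $0$ otherwise. By Lemma~\ref{mixing}a), the other gadgets contribute at most $2m^5$ in absolute value. By~(\ref{centering}) and Lemma~\ref{clipping}, the claim holds for the expectation $((\expval\hat A)\1_S)_v$. Hoeffding's inequality bounds the probability of a deviation above $s^{0.6}$ by $2e^{-2s^{0.2}}$. There are at most $nkQ^{d^2}=e^{O(\log^2n)}$ pairs $(v,S)$.
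\end{proof}

\begin{lemma}\label{complete}
For each fixed solution $\mathbf X$, the partition $\mathcal C_{\mathbf X}$ is a.s.\ admissible.
\end{lemma}

\begin{proof}
Lemma~\ref{degrees} gives~(\ref{degree}). Fix permutations for which the conclusions of Lemmas~\ref{mixing} and~\ref{loads} hold. For a nonempty $J$, let $N:=|J|s$ and $Y:=(\expval\hat A-A)_J$. Lemmas~\ref{clipping} and~\ref{hereditary} give $\|Y\|_F=o(N)$ and
\[\frac{\|Y\|_2}{\sqrt N}\le(p-q)\sqrt{c^2+1}+o(1)\le\sqrt{7.9^2+1}+o(1)<7.964 .\]
Apply Lemma~\ref{noise} with $Z:=(\hat A-\expval\hat A)_J$. The probability that~(\ref{spectral}) fails for some $J$ is at most $\sum_{j\ge1}k^je^{-\delta js}=o(1)$.
\end{proof}

\begin{lemma}\label{tiles}
A.s.\ every tile is a standard set.
\end{lemma}

\begin{proof}
By Hoeffding's inequality and a union bound over at most $n^s$ sets, a.s.
\begin{equation}\label{allsets}
\1_S\trans(\hat A-\expval\hat A)\1_S\le s^{1.55}\qquad\text{whenever }|S|=s.
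\end{equation}
Assume this, along with the conclusions of Lemmas~\ref{mixing} and~\ref{degrees}. Let $S$ be a tile, so that $\1_S\trans\hat A\1_S\ge ps^2-8s^{1.5}$. Call an ordered pair of vertices \emph{tied} if they play orthogonal roles in some common gadget. Every edge probability is at most $p$. An untied pair has $B^0_{vv'}\le0$, so its edge probability is at most $(p+q)/2$. By~(\ref{allsets}), $S$ contains at most $s^{1.6}$ untied pairs.

We first show that $S$ lies almost entirely in one gadget. Let $n_g:=|S\cap U_g|$. Then $\sum_gn_g^2\ge s^2-s^{1.6}$ and $\sum_gn_g\le2ms$. The gadgets with $n_g<s^{0.8}$ contribute at most $2ms^{1.8}$ to the first sum. There are at most $2ms^{0.2}$ other gadgets. Any two share at most $m^4$ vertices, so their values $n_g$ add up to at most $s+4m^6s^{0.4}\le s+\sqrt s$. Hence some gadget $g$ has $n_g\ge s-3ms^{0.8}$.

At most $2m^5s$ pairs in $S\cap U_g$ share a second gadget. So at most $2s^{1.6}$ pairs in $S\cap U_g$ play nonorthogonal roles in $g$. Call a role \emph{heavy} if at least $s^{0.9}$ vertices of $S$ play it in $g$. The heavy roles must be pairwise orthogonal. They account for all but $3ms^{0.8}+m^2s^{0.9}<b$ vertices of $S$, so there are at least $m$ of them.

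Viewed as vectors $(u,a)\in\F^{2d}$, the heavy roles are pairwise nonproportional. They span a subspace on which the nondegenerate form $a\cdot u'+a'\cdot u$ vanishes. Such a subspace has dimension at most $d$, so it contains at most $m$ lines through the origin. Hence its dimension is $d$, and each of its lines is spanned by a heavy role. In particular it contains no nonzero vector $(0,a)$, so it is the graph of a linear map $X$. The vanishing of the form says that $X$ is alternating.

Thus $S':=S_{g,X}$ is a standard set with $|S\setminus S'|<b=o(s)$. A vertex of $S\setminus S'$ would have at least $(p-\epsilon-o(1))s$ neighbors in $S'$ by~(\ref{degree}), contrary to Lemma~\ref{degrees}. Therefore $S=S'$.
\end{proof}

\begin{lemma}\label{sound}
A.s.\ every tiling equals $\mathcal C_{\mathbf X}$ for some solution $\mathbf X$.
\end{lemma}

\begin{proof}
Assume the conclusions of Lemmas~\ref{mixing} and~\ref{tiles}. Write each tile of a given tiling as a standard set, which is a union of $m$ sets $U_{r,t}$. Let $\y_r\in\{0,1\}^K$ indicate the $t$ for which $U_{r,t}$ is used. For each class $\theta$, the used sets with $r\in\theta$ partition $V_\theta$. Subtracting the mean over $V_\theta$ gives $\sum_{r\in\theta}\Psi_r\y_r=0$. Since $\Psi_r=\Psi_r\Gamma$, Lemma~\ref{mixing}b) yields
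\[0=\Big\|\sum_{r\in\theta}\Psi_r\y_r\Big\|_2^2\ge\big(b-2mK^{0.88}\big)\sum_{r\in\theta}\|\Gamma\y_r\|_2^2 .\]
So every $\y_r$ is constant. This means that exactly one role of each class is used, and that it is used for every $t$.

The slots $(i,e_1),\ldots,(i,e_d)$ of the standard basis vectors are unlinked, so each has exactly one used role. Consequently every gadget $(i,t)$ supplies a tile $S_{(i,t),X}$, and the columns of $X$ are the labels of these roles. Thus $X=X_i$ depends only on $i$. The used roles are exactly the roles $(i,u,X_iu)$, and each class contains one of them. So all links are satisfied.
\end{proof}

\begin{lemma}\label{encode}
Let $d_1:=\lfloor(d_0\log_2Q)/3\rfloor$. From a 3CNF formula with at most $Td_0d_1=\Theta(L_\alpha(n))$ clauses, in which every variable occurs, one can build in time $\poly(n)$ a system whose solutions are in bijection with the satisfying assignments. The assignment can be computed from the solution in time $\poly(n)$.
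\end{lemma}

\begin{proof}
Split the $d$ coordinates into three groups of size $d_0$. Restricting the labels of the slots $(i,e_j)$ restricts the columns of $X_i$. In this way we force
\[X_i=\begin{pmatrix}0&-Y_i\trans&0\\Y_i&0&0\\0&0&0\end{pmatrix},\qquad Y_i\in\F^{d_0\times d_0},\]
and we may also confine each column of $Y_i$ to any set we like.

Use base $Q$ expansion to represent strings of $3d_1$ bits as vectors in $\F^{d_0}$. Distribute the clauses among the $Td_0$ columns of $Y_1,\ldots,Y_T$, with at most $d_1$ clauses per column. Give each occurrence of a variable its own bit in the column of its clause. Allow only those columns that represent a string which satisfies the clauses assigned to it and has all unused bits equal to $0$. In all other slots, allow every label.

It remains to make the occurrences of each variable agree. We add a link between each two consecutive occurrences, with $\beta$ and $\beta'$ reading the two bits. If $j\le d_0$ and $u\ne0$ is supported on the third group, then $e_j+u\in\mathcal U$ and $X_i(e_j+u)=X_ie_j$. So each column can be read from $Q^{d_0}-1\ge6d_1$ slots other than $(i,e_j)$. This is enough to give every link its own two slots.

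Finally, $d_0d_1=\Theta(d^2\log Q)=\Theta(\log^2n/\log\log n)$.
\end{proof}

\subsection{Main proof}

We use three known results about satisfiability. Unique 3SAT is 3SAT under the promise that there is at most one satisfying assignment.
\begin{itemize}
\item If Unique 3SAT has a randomized polynomial time algorithm, then $\mathrm{NP}=\mathrm{RP}$~\cite{VV}.
\item If Unique 3SAT on $\nu$ variables has a randomized $O(2^{\tau\nu})$ time algorithm for every $\tau>0$, then rETH is false~\cite{CIKP}.
\item For every $\tau>0$, a 3CNF formula on $\nu$ variables can be rewritten in time $2^{\tau\nu}\poly(\nu)$ as an equivalent disjunction of at most $2^{\tau\nu}$ 3CNF formulas on the same variables, each with $O_\tau(\nu)$ clauses~\cite{IPZ}.
\end{itemize}
The rewriting preserves the promise. So under rETH there is a $\delta_0>0$ such that no randomized algorithm finds the satisfying assignment of every uniquely satisfiable 3CNF formula with $M$ clauses, with probability $1/2$, in time $O(2^{\delta_0M})$.

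\begin{proof}[Proof of Theorem~\ref{mainthm}]
Take a uniquely satisfiable formula with $M$ clauses, where $M$ is large. Let $K$ be the least power of $2$ for which $Td_0d_1\ge M$. Then $L_\alpha(n)=\Theta(M)$. In particular $n=2^{o(M)}$, and $n=\poly(M)$ if $\alpha<1/2$.

Lemma~\ref{encode} gives a system with a unique solution $\mathbf X$. Run Algorithm~\ref{alg} on it. By Lemmas~\ref{complete} and~\ref{sound}, a.s.\ $\mathcal C_{\mathbf X}$ is admissible and is the only tiling of $\hat G$. Also $s\ge cn^\alpha$. An algorithm for Problem~\ref{prob} on such graphs therefore returns $\mathcal C_{\mathbf X}$ with probability $\ge2/3-o(1)$. By Lemma~\ref{mixing}a), a.s.\ each cluster lies in only one gadget, so we can read off $\mathbf X$ and the satisfying assignment.

If the algorithm takes time $O(\exp(\delta L_\alpha(n)))$, then the whole procedure takes time $2^{O(\delta M)+o(M)}$. For small $\delta$ this contradicts rETH. If $\alpha<1/2$ and the algorithm takes polynomial time, then so does the whole procedure, and $\mathrm{NP}=\mathrm{RP}$.
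\end{proof}

\begin{proof}[Proof of Theorem~\ref{countthm}]
Run Algorithm~\ref{alg} on the system that allows every label and has no links. It has $Q^{Td(d-1)/2}=\exp(\Omega(L_\alpha(n)))$ solutions. By Lemma~\ref{complete} and Markov's inequality, a.s.\ at least half of them give admissible partitions. By Lemma~\ref{mixing}a), a.s.\ a standard set $S_{g,X}$ determines $g$, and hence $X$. So different solutions give different partitions.
\end{proof}

\section{Upper bounds}\label{upper}

\subsection{Above the threshold}

The program and the decomposition of the noise used here are standard~\cite{Ames,ChenXu}.

\begin{proof}[Proof of Theorem~\ref{upperthm}a)]
We may assume $s<n$. Maximize $\langle\hat A,Y\rangle$ over positive semidefinite matrices $Y$ with nonnegative entries, unit diagonal and row sums $s$. Let $\mathcal C$ be admissible. Its cluster matrix $H$ is feasible. Any feasible $Y$ has entries in $[0,1]$, and the row sums give
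\[\Delta:=\sum_{H_{vv'}=1}(1-Y_{vv'})=\sum_{H_{vv'}=0}Y_{vv'},\qquad\langle A,Y-H\rangle=-(p-q)\Delta.\]
Let $E:=\hat A-A$, $P:=H/s$ and $P^\perp:=I-P$. Write $E=P^\perp EP^\perp+F$, where $F:=PE+EP-PEP$. Since $P^\perp H=0$ and $P^\perp YP^\perp\succeq0$,
\[\langle P^\perp EP^\perp,Y-H\rangle\le\|E\|_2\tr(P^\perp Y)\le8\sqrt n\,\Delta/s .\]
By~(\ref{degree}), the entries of $EP$ and $PE$ are at least $-\epsilon$ inside clusters and at most $\epsilon$ between clusters. By~(\ref{spectral}) with $|J|\le2$, the entries of $PEP$ are at most $12/\sqrt s$ in absolute value. So $\langle F,Y-H\rangle\le(4\epsilon+24/\sqrt s)\Delta$, and altogether
\[\langle\hat A,Y-H\rangle\le-\big(p-q-4\epsilon-8/c'-o(1)\big)\Delta\le-\gamma\Delta\]
for a constant $\gamma>0$. Hence $H$ is the only optimum, and $\mathcal C$ is unique. Any feasible $Y$ whose value is within $\gamma/4$ of the optimum rounds entrywise to $H$. The feasible set is bounded and contains the strictly feasible point $\frac{s-1}{n-1}\1\1\trans+\frac{n-s}{n-1}I$, so the ellipsoid method finds such a $Y$ in polynomial time.
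\end{proof}

\subsection{Below the threshold}

We list the tiles by the sampling method of Arora, Ge, Sachdeva and Schoenebeck~\cite{AGSS}. The spectral events then force every wrong tile to meet many clusters, so a few correct guesses rule out all wrong tiles.

\begin{proof}[Proof of Theorem~\ref{upperthm}b)]
Let $\gamma:=p-q-2\epsilon>0$. Sample $O(\gamma^{-2}\log n)$ vertices from a tile $S$ with replacement. By~(\ref{degree}) and Hoeffding's inequality, with positive probability $S$ is exactly the set of vertices adjacent to more than a $(p+q)/2$ fraction of the sample. By trying all sequences of this length, we compute the set $\mathcal L$ of all tiles in time $n^{O(\log n)}$.

Let $\mathcal C$ be admissible and let $S\in\mathcal L\setminus\mathcal C$. For each $i$ there is a vertex $v\in S\setminus C_i$, and
\[(p-\epsilon)s\le|N(v)\cap S|\le(q+\epsilon)s+|S\setminus C_i|.\]
Thus $|S\cap C_i|\le(1-\gamma)s$ for all $i$, and $\1_S\trans A\1_S\le ps^2-(p-q)\gamma s^2$. Since $S$ is a tile,
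\begin{equation}\label{wrongtile}
\1_S\trans(\hat A-A)\1_S\ge(p-q)\gamma s^2-8s^{1.5}.
\end{equation}
Let $J$ index the clusters that meet $S$. By~(\ref{spectral}), the left side is at most $8s\sqrt{|J|s}$. Hence $|J|\ge\gamma's$ for a constant $\gamma'>0$.

Choose $R:=\lceil k\ln(2|\mathcal L|)/(\gamma's)\rceil=O(n^{1-2\alpha}\log^2n)$ clusters uniformly and independently. A given $S\in\mathcal L\setminus\mathcal C$ misses all of them with probability at most $1/(2|\mathcal L|)$. So for some choice, $\mathcal C$ consists exactly of the chosen clusters and the tiles disjoint from all of them. The algorithm forms this family for every $R$-tuple of tiles, and outputs it whenever it is a partition. This takes time $n^{O(R\log n)}=\exp(O(n^{1-2\alpha}\log^4n))$.
\end{proof}

In the random planted partition model with $s\ge n^\alpha$, inequality~(\ref{allsets}) holds a.s.\ and rules out~(\ref{wrongtile}). There the clusters are a.s.\ the only tiles, and the first step of the proof already recovers them in time $n^{O(\log n)}$.

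Two gaps remain in our results: the interval between the constants $7.9$ and $8$, and a factor of $\log^2n\log\log n$ between the exponents in Theorems~\ref{mainthm} and~\ref{upperthm}b).

\begin{thebibliography}{99}
\bibitem{AIM} S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz. AM with multiple Merlins. In \emph{CCC}, 2014.
\bibitem{AKS} N.~Alon, M.~Krivelevich, and B.~Sudakov. Finding a large hidden clique in a random graph. \emph{Random Structures \& Algorithms}, 13:457--466, 1998.
\bibitem{Ames} B.~Ames. Guaranteed clustering and biclustering via semidefinite programming. \emph{Mathematical Programming}, 147:429--465, 2014.
\bibitem{AGSS} S.~Arora, R.~Ge, S.~Sachdeva, and G.~Schoenebeck. Finding overlapping communities in social networks: toward a rigorous approach. In \emph{EC}, 2012.
\bibitem{BHKKMP} B.~Barak, S.~Hopkins, J.~Kelner, P.~Kothari, A.~Moitra, and A.~Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. In \emph{FOCS}, 2016.
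\bibitem{BKRW} M.~Braverman, Y.~K. Ko, A.~Rubinstein, and O.~Weinstein. ETH hardness for densest-$k$-subgraph with perfect completeness. In \emph{SODA}, 2017. arXiv:1504.08352.
\bibitem{BVM} A.~E. Brouwer and H.~Van Maldeghem. \emph{Strongly Regular Graphs}. Cambridge University Press, 2022.
\bibitem{BHSV} R.-D. Buhai, Y.~Hua, D.~Steurer, and A.~V\'ari-Kakas. Finding colorings in one-sided expanders. arXiv:2508.02825, 2025.
\bibitem{CIKP} C.~Calabro, R.~Impagliazzo, V.~Kabanets, and R.~Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. \emph{Journal of Computer and System Sciences}, 74:386--393, 2008.
\bibitem{ChenXu} Y.~Chen and J.~Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem{CFR} S.~Cole, S.~Friedland, and L.~Reyzin. A simple spectral algorithm for recovering planted partitions. \emph{Special Matrices}, 5, 2017.
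\bibitem{DF} R.~David and U.~Feige. On the effect of randomness on planted 3-coloring models. In \emph{STOC}, 2016. arXiv:1603.05183.
\bibitem{FGLSS} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{Journal of the ACM}, 43:268--292, 1996.
\bibitem{FK} Z.~F\"uredi and J.~Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica}, 1:233--241, 1981.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63:512--530, 2001.
\bibitem{Jerrum} M.~Jerrum. Large cliques elude the Metropolis process. \emph{Random Structures \& Algorithms}, 3:347--359, 1992.
\bibitem{KVWX} P.~Kothari, S.~Vempala, A.~Wein, and J.~Xu. Is planted coloring easier than planted clique? In \emph{COLT}, 2023. arXiv:2303.00252.
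\bibitem{MR} M.~Mosievskiy and L.~Reyzin. Multiple planted structures below $\sqrt n$: an SoS integrality gap and an SQ lower bound. arXiv:2604.07278, 2026.
\bibitem{Rubinstein} A.~Rubinstein. Detecting communities is hard, and counting them is even harder. In \emph{ITCS}, 2017. arXiv:1611.08326.
\bibitem{Talagrand} M.~Talagrand. A new look at independence. \emph{Annals of Probability}, 24:1--34, 1996.
\bibitem{VV} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47:85--93, 1986.
\bibitem{Vu} V.~Vu. Spectral norm of random matrices. \emph{Combinatorica}, 27:721--736, 2007.
\end{thebibliography}

\appendix

\section{Comparison with previous results}\label{prevwork}

The table lists the lower bounds closest to ours. The rows concern different classes of instances, so our results do not imply the earlier ones.

\begin{center}
\small
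\begin{tabular}{|l|p{5.1cm}|l|p{3.7cm}|}
\hline
Paper & Instances & Assumption & Conclusion\\
\hline
David \& Feige~\cite{DF} & 3-coloring planted adversarially in an expander & $\mathrm P\ne\mathrm{NP}$ & No polynomial time algorithm\\
Rubinstein~\cite{Rubinstein} & One community in an arbitrary graph & ETH & Time $n^{\log^{1-o(1)}n}$\\
Kothari et al.~\cite{KVWX} & Random, cliques of size $n^{1/2-\Omega(1)}$ covering part of the graph & Planted clique & No polynomial time algorithm\\
Kothari et al.~\cite{KVWX} & Random, cliques of size $n^{1/2-\Omega(1)}$ covering all vertices & None & Low-degree tests cannot tell $k$ cliques from $k+1$\\
\hline
Theorem~\ref{mainthm} & Admissible, $s\ge7.9\sqrt n/(p-q)$ & rETH & Time $n^{\Omega(\log n/\log\log n)}$\\
Theorem~\ref{mainthm} & Admissible, $s\ge n^\alpha$, $\alpha<1/2$ & rETH & Time $\exp(\tilde\Omega(n^{1-2\alpha}))$\\
Theorem~\ref{countthm} & Admissible, $s\ge7.9\sqrt n/(p-q)$ & None & Partition not determined\\
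\hline
\end{tabular}
\end{center}

The bounds of~\cite{KVWX} apply to the random model, but they stop a polynomial factor short of $\sqrt n$, and they either restrict the algorithm or assume average-case hardness. Ours apply to the worst-case class on which the algorithm of~\cite{CFR} is proved correct. They hold for all algorithms under a worst-case assumption, and for small $\epsilon$ they come within $2\%$ of a cluster size at which that class is solvable in polynomial time.

\end{document}
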